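# A Direct Proof of Strong Convergence to Zeros of Bounded $m$-Accretive Operators in 2-Uniformly Smooth Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded $m$-accretive operator that is defined on all of a 2-uniformly smooth real Banach space and has a zero. Chidume and Djitté (2012) proved that an explicit regularized iteration with sufficiently small steps converges strongly to a zero of $A$, under three conditions on its parameters. Their proof compares the iterates with a path of resolvents and invokes Reich's theorem on the convergence of that path. We give a proof that uses neither the path nor Reich's theorem. It consists of one inequality applied three times, and it shows that the third condition on the parameters can be omitted. All auxiliary lemmas for this theorem are proved from textbook functional analysis.

## 1. Introduction

Let $E$ be a real Banach space and let $A:E\to E$ be an $m$-accretive operator (definitions are given at the end of this section). This paper concerns the problem

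$$\text{find } u\in E \quad\text{with}\quad Au=0. \tag{1.1}$$

In Hilbert space, the proximal point algorithm of Martinet [1] and Rockafellar [2] evaluates a resolvent of a maximal monotone operator at every step, and Güler [3] showed that it need not converge strongly. Bruck [4] studied instead the explicit process

$$x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-x_1),\qquad n\ge1. \tag{1.2}$$

Chidume and Zegeye [5] took up this process in Banach spaces. Chidume and Djitté then proved the following result, in which no Lipschitz condition appears.

**Theorem CD** (Chidume and Djitté [6, Theorem 3.1]). *Suppose that $E$ is 2-uniformly smooth and that $A:E\to E$ is bounded, $m$-accretive, and has a zero. Let $x_1\in E$, and let $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy*

- (1) *$\{\theta_n\}$ decreases to $0$;*
- (2) *$\sum\lambda_n\theta_n=\infty$ and $\lambda_n=o(\theta_n)$;*
- (3) *$(\theta_{n-1}/\theta_n-1)/(\lambda_n\theta_n)\to0$ and $\sum\lambda_n^2<\infty$.*

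*There is $\gamma_0>0$ such that the sequence (1.2) converges strongly to a zero of $A$ whenever $\lambda_n\le\gamma_0\theta_n$ for all $n$.*

The proof in [6] obtains the limit from a theorem of Reich, which we state in the form needed there.

**Theorem 1.1** (Reich [7]). *If $E$ is uniformly smooth and $A$ is $m$-accretive and has a zero, then for every $x\in E$ the points $(I+tA)^{-1}x$ converge strongly to a zero of $A$ as $t\to\infty$.*

Once the iterates are known to be bounded, that proof has the following parts.

- (i) Resolvents of every order exist, so the path $y_n=(I+\theta_n^{-1}A)^{-1}x_1$ is defined.
- (ii) The path converges, by Theorem 1.1.
- (iii) Its increments $\|y_n-y_{n-1}\|$ are estimated.
- (iv) A recursion for $\|x_{n+1}-y_n\|^2$ shows, by condition (3), that the iterates keep up with the path.

Most of the difficulty lies in (ii). In the proof of Morales [8], as presented by Kohlenbach and Sipoş [9, Section 3] and Sipoş [10], one minimizes $z\mapsto\limsup\|y_n-z\|$ and finds a zero of $A$ among the minimizers by Baillon's fixed point theorem [11]. One then extracts a strongly convergent subsequence, using the uniform continuity of the duality map on bounded sets. A further argument shows that all such subsequences have the same limit.

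We know of no earlier proof of Theorem CD that avoids this reduction. Two questions arise.

(Q1) Can Theorem CD be proved from the iterates alone, without the resolvent path?

(Q2) Is condition (3) needed?

The purpose of this paper is to answer Q1 affirmatively and Q2 negatively. We average the functions $z\mapsto\|x_n-z\|^2$ with the weights that the recursion itself supplies, and minimize the upper limit of these averages. A single inequality, (3.2) below, shows in turn that the iterates are bounded, that the set of minimizers is invariant under one resolvent, and that the whole sequence converges to a zero in that set. Parts (i)–(iv) all disappear, and so do the extraction of subsequences and the comparison of their limits.

Of the tools behind Theorem 1.1, we keep convex minimization and the fixed point property. We include a short proof of the latter, so that no difficulty is left in a citation. In Hilbert and $L_p$ spaces it can be replaced by one line (Remark 3.4). The main theorem thus rests only on the reflexivity of uniformly smooth spaces and on standard consequences of reflexivity and the Hahn–Banach theorem.

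The idea of seeking a zero among the minimizers of a convex functional, and then perturbing it toward $x_1$, comes from Reich [7] and Morales [8]. Averaging a one-step inequality is familiar from ergodic convergence theorems such as that of Bruck [12]. The answer to Q2 has a continuous-time precedent in Hilbert space: Cominetti, Peypouquet, and Sorin [13] proved strong convergence of the regularized flow for a vanishing, nonintegrable parameter of bounded variation. For related flows in Banach spaces, see Israel and Reich [14]. Our contribution is the averaged functional (3.3) and its use in Steps 2 and 3 of the proof of Theorem 3.1.

We now give the definitions. The *normalized duality map* of $E$ is

$$J(x):=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$

A map $A$ is *accretive* if, for all $x,y$ in its domain, $\langle Ax-Ay,f\rangle\ge0$ for some $f\in J(x-y)$. Equivalently (Kato [15]), $\|x-y\|\le\|x-y+s(Ax-Ay)\|$ for all such $x,y$ and all $s>0$. It is *$m$-accretive* if, in addition, $I+sA$ is onto $E$ for some $s>0$. For that $s$, the resolvent $(I+sA)^{-1}$ is defined on $E$ and is *nonexpansive* (that is, 1-Lipschitz), and its fixed points are the zeros of $A$. A map is *bounded* if it carries bounded sets to bounded sets. Finally, $T$ is *pseudocontractive* if $I-T$ is accretive.

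## 2. Preliminaries

From now on, $E$ is a *2-uniformly smooth* real Banach space. This means that, for some $c>0$, its modulus of smoothness satisfies

$$\rho_E(\tau):=\sup\left\{\frac{\|x+h\|+\|x-h\|}{2}-1:\|x\|=1,\ \|h\|=\tau\right\}\le c\tau^2,\qquad\tau>0. \tag{2.1}$$

Such spaces are reflexive. They include Hilbert spaces and the spaces $L_p$ and $\ell_p$ for $2\le p<\infty$ (see [16, Section 1.e]). The three lemmas below are known, and we prove each of them.

**Lemma 2.1** (cf. Xu [17]). *The map $J$ is single-valued. Writing $J(x)=\{j(x)\}$ and $d:=1+4c$, we have*

$$0\le\|x+h\|^2-\|x\|^2-2\langle h,j(x)\rangle\le d\|h\|^2\qquad\forall x,h\in E. \tag{2.2}$$

*Proof.* Let $f\in J(x)$. The left inequality, with $f$ in place of $j(x)$, follows from $2\langle x+h,f\rangle\le\|x+h\|^2+\|x\|^2$. By (2.1) and $\|x\|\|x-h\|\ge\langle x-h,f\rangle$,

$$\|x\|\|x+h\|\le2\|x\|^2+2c\|h\|^2-\|x\|\|x-h\|\le\|x\|^2+\langle h,f\rangle+2c\|h\|^2.$$

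Inserting this into $(\|x+h\|-\|x\|)^2\le\|h\|^2$ gives the right inequality. Hence $2f$ is the derivative of $\|\cdot\|^2$ at $x$, so $f$ is unique. $\square$

**Lemma 2.2** (cf. Xu [18]). *Let $\{\alpha_n\}\subset(0,1)$ with $\sum\alpha_n=\infty$, and let $\beta\in\mathbb R$. If real numbers $b_n$ satisfy*

$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\beta+o(\alpha_n),$$

*then $\limsup b_n\le\beta$.*

*Proof.* Given $\varepsilon>0$, we have $b_{n+1}-\beta-\varepsilon\le(1-\alpha_n)(b_n-\beta-\varepsilon)$ for all $n$ beyond some $N$. Iterate this inequality and use $\prod_{n>N}(1-\alpha_n)=0$. $\square$

The next lemma is a case of Baillon's theorem. Our proof combines barycenters with respect to an invariant mean (cf. Takahashi [19]) with the device of shrinking orbits used for uniformly Lipschitzian maps (cf. Casini and Maluta [20]).

**Lemma 2.3** (Baillon [11]). *Every nonexpansive self-map $S$ of a nonempty bounded closed convex set $C\subset E$ has a fixed point.*

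*Proof.* Put $\sigma:=1/d$, and define $\kappa\in(0,1)$ by $\kappa^2=(1+\sigma)/(1+\sigma+\sigma^2)$. For $a,b\in E$, the two halves of (2.2) give

$$(1+\sigma)^2\|a\|^2-2(1+\sigma)\langle b,j(a)\rangle\le\|(1+\sigma)a-b\|^2\le\|a-b\|^2+2\sigma\langle a,j(a-b)\rangle+\sigma\|a\|^2.$$

Adding the same inequality with $a$ and $b$ interchanged, we get

$$\|a\|^2+\|b\|^2\le2\kappa^2\big(\|a-b\|^2+\langle b,j(a)\rangle+\langle a,j(b)\rangle\big). \tag{2.3}$$

Let $\mu$ be a Banach limit, that is, a positive shift-invariant linear functional on $\ell_\infty$ with $\mu(1)=1$. For $v\in C$, put $\omega(v):=\sup_k\|S^kv-v\|$. By reflexivity there is $w\in E$ with $\langle w,f\rangle=\mu_n\langle S^nv,f\rangle$ for all $f\in E^*$, and $w\in C$ by the separation theorem.

Take $a=S^mv-w$ and $b=S^nv-w$ in (2.3), and apply first $\mu_n$ and then $\mu_m$. The first pairing vanishes under $\mu_n$. The second becomes a fixed bounded linear functional evaluated at $S^mv-w$, so it vanishes under $\mu_m$. Since $\|a-b\|\le\omega(v)$, we obtain

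$$\mu_n\|S^nv-w\|^2\le\kappa^2\omega(v)^2.$$

The left half of (2.2) also gives $\|w-z\|^2\le\mu_n\|S^nv-z\|^2$ for every $z\in E$. Taking $z=v$ yields $\|w-v\|\le\omega(v)$. Taking $z=S^kw$ yields

$$\|w-S^kw\|^2\le\mu_n\|S^{n+k}v-S^kw\|^2\le\mu_n\|S^nv-w\|^2,$$

so $\omega(w)\le\kappa\,\omega(v)$. Repeating the passage from $v$ to $w$ therefore produces a Cauchy sequence in $C$ along which $\omega\to0$. Its limit is fixed by $S$. $\square$

## 3. Convergence to Zeros of Bounded $m$-Accretive Operators

The following result is Theorem CD without condition (3).

**Theorem 3.1.** *Suppose that $E$ is a 2-uniformly smooth real Banach space, that $A:E\to E$ is bounded, $m$-accretive, and has a zero, and that $x_1\in E$. Then there is $\gamma_0>0$ with the following property. If $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy*

- (1) *$\{\theta_n\}$ is nonincreasing and tends to $0$,*
- (2) *$\sum\lambda_n\theta_n=\infty$ and $\lambda_n=o(\theta_n)$,*

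*and if $\lambda_n\le\gamma_0\theta_n$ for all $n$, then the sequence*

$$x_{n+1}:=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-x_1),\qquad n\ge1, \tag{3.1}$$

*converges strongly to a zero of $A$.*

*Proof.* Fix a zero $x^*$ of $A$. Let $B$ be the closed ball with center $x^*$ and radius $r:=(1+\|x_1-x^*\|^2)^{1/2}$, and set

$$M:=1+d\sup_{x\in B}\big(\|Ax\|+\|x-x_1\|\big)^2<\infty,\qquad\gamma_0:=1/M.$$

Write $\alpha_n:=\lambda_n\theta_n$ and $f_n(z):=\|x_n-z\|^2$. If $x_n\in B$, then for every $z\in E$ the right half of (2.2) gives

$$f_{n+1}(z)\le f_n(z)-2\lambda_n\langle Ax_n+\theta_n(x_n-x_1),j(x_n-z)\rangle+M\lambda_n^2.$$

By accretivity we may replace $Ax_n$ by $Az$. Since $x_n-x_1=(x_n-z)-(x_1-z)$, this gives the basic inequality

$$f_{n+1}(z)\le(1-2\alpha_n)f_n(z)+2\alpha_n\langle x_1-z,j(x_n-z)\rangle-2\lambda_n\langle Az,j(x_n-z)\rangle+M\lambda_n^2. \tag{3.2}$$

*Step 1. The iterates stay in $B$.* Clearly $x_1\in B$. Suppose that $x_n\in B$, and take $z=x^*$ in (3.2). We have $M\lambda_n^2\le\alpha_n$ and $2\langle x_1-x^*,j(x_n-x^*)\rangle\le\|x_1-x^*\|^2+f_n(x^*)$. Hence

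$$f_{n+1}(x^*)\le(1-\alpha_n)f_n(x^*)+\alpha_nr^2\le r^2,$$

and $x_{n+1}\in B$. Thus (3.2) holds for all $n$. Its last term is $o(\alpha_n)$ by condition (2).

*Step 2. A zero of $A$ minimizes the averaged squared distance to the iterates.* Define functions on $E$ by

$$F_1:=f_1,\qquad F_{n+1}:=(1-\alpha_n)F_n+\alpha_nf_n,\qquad\varphi:=\limsup_{n\to\infty}F_n. \tag{3.3}$$

Each $F_n$ is a convex combination of the functions $\|x_k-\cdot\|^2$, with $x_k\in B$. So $\varphi$ is finite, convex, and Lipschitz on bounded sets, and $\varphi(z)\to\infty$ as $\|z\|\to\infty$. Since $E$ is reflexive, the set $C$ of minimizers of $\varphi$ is nonempty, bounded, closed, and convex.

Choose $s>0$ such that $I+sA$ is onto, and put $S:=(I+sA)^{-1}$. Let $w\in C$ and $z:=Sw$, so that $w=z+sAz$. The left half of (2.2) gives

$$-2s\langle Az,j(x_n-z)\rangle\le f_n(w)-f_n(z).$$

Multiply (3.2) by $s\theta_n$. The term containing $x_1-z$ becomes $o(\alpha_n)$, because $\theta_n\to0$ and $\{x_n\}$ is bounded. Using $\theta_{n+1}\le\theta_n$, we obtain

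$$s\theta_{n+1}f_{n+1}(z)\le(1-\alpha_n)s\theta_nf_n(z)+\alpha_n\big(f_n(w)-f_n(z)\big)+o(\alpha_n). \tag{3.4}$$

By (3.3) and (3.4), the numbers $b_n:=s\theta_nf_n(z)+F_n(z)-F_n(w)$ satisfy $b_{n+1}\le(1-\alpha_n)b_n+o(\alpha_n)$. Lemma 2.2 gives $\limsup b_n\le0$, and hence $\varphi(z)\le\varphi(w)$. Thus $S(C)\subset C$. By Lemma 2.3, $S$ has a fixed point $p\in C$, and $Ap=0$.

*Step 3. The iterates converge to $p$.* For $t\in(0,1)$, put $p_t:=p+t(x_1-p)$, and let $D:=d\|x_1-p\|^2$. The right half of (2.2) gives

$$2t\langle x_1-p,j(x_n-p)\rangle\le f_n(p)-f_n(p_t)+Dt^2.$$

Take $z=p$ in (3.2) and multiply by $t$ to get

$$tf_{n+1}(p)\le(1-\alpha_n)tf_n(p)+\alpha_n\big((1-t)f_n(p)-f_n(p_t)+Dt^2\big)+o(\alpha_n). \tag{3.5}$$

By (3.3) and (3.5), Lemma 2.2 now applies to $b_n:=tf_n(p)+F_n(p_t)-(1-t)F_n(p)$ with $\beta=Dt^2$. Therefore

$$\limsup_{n\to\infty}\big(tf_n(p)+F_n(p_t)\big)\le(1-t)\varphi(p)+Dt^2. \tag{3.6}$$

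The left side is at least $\varphi(p_t)$, and $\varphi(p_t)\ge\varphi(p)$ because $p\in C$. Hence $\varphi(p)\le Dt$ for every $t\in(0,1)$, so $\varphi(p)=0$. Since $F_n\ge0$, inequality (3.6) now gives $\limsup f_n(p)\le Dt$. Letting $t\to0$, we conclude that $x_n\to p$. $\square$

**Corollary 3.2.** *Theorem 3.1 remains true if "bounded" is replaced by "uniformly continuous."*

*Proof.* Choose $\delta>0$ such that $\|Ax-Ay\|\le1$ whenever $\|x-y\|\le\delta$. Cutting the segment from a zero $x^*$ to $x$ into pieces of length at most $\delta$ gives

$$\|Ax\|\le1+\|x-x^*\|/\delta. \tag{3.7}$$

Hence $A$ is bounded. $\square$

**Corollary 3.3.** *Let $A:E\to E$ have a zero and be bounded or uniformly continuous. The conclusion of Theorem 3.1 holds if $E$ is a real Hilbert space and $A$ is maximal monotone. It also holds if $E$ is $L_p$ or $\ell_p$, $2\le p<\infty$, and $A$ is $m$-accretive.*

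*Proof.* These spaces are 2-uniformly smooth. By Minty's theorem [21], $I+A$ is onto for every maximal monotone operator $A$ on a Hilbert space. Apply Theorem 3.1 or Corollary 3.2. $\square$

*Remark 3.4.* If $E$ is also strictly convex, as in Corollary 3.3, then Lemma 2.3 is not needed. The point $p$ of $C$ nearest to $x^*$ is then unique, and $\|Sp-x^*\|\le\|p-x^*\|$ forces $Sp=p$.

## 4. Convergence to Fixed Points of Uniformly Continuous Pseudocontractive Operators

The same argument proves the application in [6, Theorem 4.2], again without condition (3) of Theorem CD. The one resolvent that it needs is supplied by a known existence result.

**Lemma 4.1** (Martin [22]; see [9, Proposition 2.27]). *Let $K\subset E$ be nonempty, closed, and convex, and let $T:K\to K$ be continuous and pseudocontractive. For each $w\in K$ there is a unique $z\in K$ with $2z-Tz=w$.*

**Theorem 4.2.** *Suppose that $E$ is a 2-uniformly smooth real Banach space, that $K\subset E$ is closed and convex, and that $T:K\to K$ is uniformly continuous, pseudocontractive, and has a fixed point. Let $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy conditions (1) and (2) of Theorem 3.1, with $\lambda_n(1+\theta_n)\le1$ for all $n$. For every $x_1\in K$, the sequence*

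$$x_{n+1}:=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n(x_n-x_1),\qquad n\ge1, \tag{4.1}$$

*converges strongly to a fixed point of $T$.*

*Proof.* The sequence stays in $K$, since $x_{n+1}$ is a convex combination of $x_n$, $Tx_n$, and $x_1$. Put $A:=I-T$, let $x^*$ be a fixed point of $T$, and keep the notation $\alpha_n$, $f_n$ of Section 3. Since (3.7) holds on $K$, there is a constant $L$ with

$$d\big(\|Ax_n\|+\|x_n-x_1\|\big)^2\le L\big(1+f_n(x^*)\big)\qquad\forall n\ge1.$$

For large $n$ we have $L\lambda_n^2\le\alpha_n/2$. The computation of Step 1 then gives

$$f_{n+1}(x^*)\le\Big(1-\frac{\alpha_n}{2}\Big)f_n(x^*)+\frac{\alpha_n}{2}\big(1+2\|x_1-x^*\|^2\big).$$

So $\{x_n\}$ is bounded, and (3.2) holds with some constant $M$ for all $n$ and all $z\in K$. By Lemma 4.1 and accretivity, $S:=(I+A)^{-1}$ is a nonexpansive self-map of $K$. Steps 2 and 3 now apply with $s=1$ and with $C$ the set of minimizers of $\varphi$ over $K$, since $p_t\in K$ by convexity. $\square$

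*Remark 4.3.* Theorem 3.1 covers $\lambda_n=\gamma(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$ whenever $0<b<a$, $a+b\le1$, and $0<\gamma\le\gamma_0$, where $\gamma_0=1/M\le1$. Condition (3) of Theorem CD excludes both the case $a\le1/2$ and the case $a+b=1$. In the latter case the quotient in that condition tends to $b/\gamma$.
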